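# From Counterfactuals to Covers: Polynomially Competitive Model Extraction Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual explanations allow the clients of a prediction service to copy the model behind it. Khouna, Ferry and Vidal (2025) measured this risk by the competitive ratio of an extraction attack. For a tree with $n$ split levels over $m$ features, the ratio of their attack grows like $(1+n/m)^m/n$, and they showed that divide-and-conquer attacks cannot do better. We remove the exponential dependence on $m$, using the same queries. We reduce extraction to online set cover and obtain a deterministic $O(b^3)$-competitive attack, where $b$ is the number of bits in an input. This is $O(m^3)$ for features of fixed precision, whatever the size of the tree or forest. A variant is $O(nm^3\log^3(1+n/m))$-competitive at any precision. We also prove polynomial lower bounds in $m$, $b$ and $n$ that hold for all attacks, including randomized ones.

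## 1 Introduction

Providers of Machine Learning as a Service (MLaaS) keep their models behind an interface, yet they are increasingly expected to justify each decision. A counterfactual explanation does so by exhibiting a nearby input with a different prediction. It also discloses a point of the decision boundary, which helps an adversary reproduce the model (Aïvodji et al., 2020; Wang et al., 2022).

Khouna et al. (2025) proposed to compare such an adversary with an omniscient one, who only has to certify the model. Suppose the target has $s_i$ split levels on feature $i$, and write
$$n=\sum_{i=1}^m s_i,\qquad N=\prod_{i=1}^m(s_i+1)\le(1+n/m)^m.$$
Their main result is that the Tree Reconstruction Attack (TRA) has competitive ratio $(2N-1)/(n+1)$, and that this is optimal among divide-and-conquer attacks. They left other strategies open. We know of no later improvement; see Vidal and Ferry (2026) for a recent survey.

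Our contributions are the following.

- We introduce the **Sweep-and-Cover Attack (SCA)**, which extracts any axis-parallel model exactly and has a polynomial competitive ratio (Theorem 3.5).
- We deduce that a tree with $L$ leaves can be extracted with $O(Lb^3)$ queries. TRA may need a number of queries exponential in $L$.
- We prove that every attack has ratio $\Omega(m)$. At high precision, the ratio must also grow polynomially in $b$ and $n$, even with polylogarithmically many features (Section 4).

| Setting | Worst-case ratio of TRA | This paper |
|---|---|---|
| $m$ binary features | $(2^{m+1}-1)/(m+1)$ | $O(m^3)$ |
| Inputs of $b$ bits | $(2N-1)/(n+1)$ | $O(b^3)$ |
| Any precision | $(2N-1)/(n+1)$ | $O(n\log^3N)$ |
| Any precision, $m=2$ | $\Theta(n)$ | $O(\log n)$ |

## 2 Online Covering, Model Extraction Attacks and Competitive Analysis

**Extraction as covering.** A box that contains no counterfactual is certified to be *monochromatic*, meaning that the model is constant on it. An omniscient attacker can simply query a smallest cover of the input space by such boxes. A divide-and-conquer attack commits to every split it sees, so an unlucky early split can cut through all the boxes of that cover.

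**Online set cover.** In this problem, elements arrive one at a time, each with the list of sets containing it, and must be covered on arrival. Multiplicative weights and randomized rounding give a ratio proportional to the product of the logarithms of the numbers of sets and elements (Alon et al., 2009; Buchbinder and Naor, 2009). This does not apply directly to extraction, because the attacker does not know which boxes through a point are monochromatic.

**Monochromatic prefixes.** We visit the inputs in lexicographic order and replace each box by its longest monochromatic initial segment. This has three consequences.

1. Whether a point belongs to a segment depends only on the labels up to that point. The list of sets containing it is therefore known on arrival.
2. A whole segment, including the part not yet visited, can be certified with $O(b)$ queries.
3. A monochromatic box equals its own segment, so the omniscient attacker's cover remains available.

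## 3 Method

### 3.1 Problem Statement

Let $\mathcal X=\prod_{i=1}^m\{0,\dots,q_i-1\}$, and put $D=|\mathcal X|\ge2$ and $b=\log D$, where $\log$ is in base 2. Numerical features are represented by the ranks of their machine values. Appendix C treats real-valued features.

The target is a function $f:\mathcal X\to\mathcal Y$ with $|\mathcal Y|\ge2$. Every such function is computed by some decision tree. A *split level* $(i,a)$ separates $x_i<a$ from $x_i\ge a$. The numbers $s_i$, $n$ and $N$ refer to any tree or ensemble computing $f$, and the attacker does not know them. A *box* is a nonempty product of intervals. As in TRA and its offline benchmark, query regions are boxes.

**Definition 3.1.** A *query* is a pair $(x,E)$ consisting of a point and a box. A *valid answer* consists of $f(x)$ and one of the following:

- the symbol $\bot$, if all points of $E$ have label $f(x)$;
- otherwise, a *locally optimal counterfactual* $x'\in E$. This means that $f(x')\ne f(x)$, and that every point of $E$ obtained by moving one coordinate of $x'$ one step towards $x$ has label $f(x)$.

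This is the discrete form of the oracle of Khouna et al. To *test* a box is to query it at its least corner, retaining only the label and whether the answer is $\bot$. An *attack* must output $f$ exactly, for every target and all valid answers.

**Definition 3.2.** Let $Q^f_{opt}$ be the length of a shortest list of queries and answers that is valid for $f$ and for no other function. An attack is *$c$-competitive* if it makes at most $c\,Q^f_{opt}$ queries for every $f$ and all valid answers. For randomized attacks we count the expected number of queries.

The offline attacker thus chooses both its queries and the oracle's answers. It needs at most one query per leaf, so our upper bounds also hold against the leaf-counting benchmark of Khouna et al.

Let $\chi(f)$ be the least number of monochromatic boxes covering $\mathcal X$. Local optimality also reveals the labels of some neighbors of $x'$, which we account for as follows. A *star* is a nonempty subset of $\mathcal X$ of the form $\{c+\varepsilon_ie_i:i\in I\}$, where $c\in\mathcal X$, $I\subseteq\{1,\dots,m\}$, $\varepsilon_i=\pm1$, and $e_i$ is the $i$-th unit vector. Let $\mathcal R$ be the family of all boxes and stars, which we call *regions*. Let $\kappa(f)\le\chi(f)$ be the least number of monochromatic regions covering $\mathcal X$.

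**Lemma 3.3.** *We have $\kappa(f)\le3Q^f_{opt}$ and $Q^f_{opt}\le\chi(f)\le(m+2)Q^f_{opt}$.*

### 3.2 Sweep-and-Cover Attack algorithm

Order $\mathcal X$ lexicographically. For $R\in\mathcal R$, let $S_R$ be the longest initial segment of $R$ on which $f$ is constant. Given the label of that segment, the procedure PREFIX (Appendix B) finds $S_R$ with at most $2b+1$ tests. For $z\in\mathcal X$, put
$$\mathcal A_z=\{R\in\mathcal R:z\in S_R\}.$$
This family contains the singleton $\{z\}$. It is determined by the labels of the points up to and including $z$.

**Algorithm Overview.** SCA maintains a weight on each region. It spends queries only at *triggers*, the points not covered by a segment found earlier.

> **Algorithm 1: Sweep-and-Cover Attack (SCA)**
>
> 1. Set $w_R\leftarrow1/|\mathcal R|$ for all $R\in\mathcal R$. Mark all points as uncovered.
> 2. For each $z\in\mathcal X$, in lexicographic order:
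>    - (a) If $z$ is uncovered, declare it a trigger and test $\{z\}$.
>    - (b) Compute $\mathcal A_z$ and $\gamma=\sum_{R\in\mathcal A_z}w_R$. If $\gamma<1$, divide the weight of every $R\in\mathcal A_z$ by $\gamma$.
>    - (c) Let $p_z$ be the distribution on $\mathcal A_z$ proportional to the weights.
>    - (d) If $z$ is a trigger, draw $R\sim p_z$ and compute $S_R$ by PREFIX$(R,f(z))$. Give its points the label $f(z)$ and mark them as covered.
> 3. Return the labels.

**Illustrative Example.** Let $\mathcal X=\{0,1,2,3\}^2$, and let $f$ equal 1 everywhere except at $(2,1)$. Suppose that the first trigger, $(0,0)$, draws $R=\mathcal X$. This box is not monochromatic, but PREFIX certifies its first nine points as the two boxes $\{0,1\}\times\{0,1,2,3\}$ and $\{(2,0)\}$. The next trigger is $(2,1)$. Later regions may overlap these boxes, so no split is imposed on the rest of the search.

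**Proposition 3.4.** *For each $\mathcal X$, the random choices of SCA can be fixed in advance so that it extracts every $f$ with at most $92\,b^3\kappa(f)$ queries.*

**Independence of the Precision.** To avoid a dependence on $b$, we run SCA on the grid formed by the split levels seen so far. Each counterfactual either lies on this grid or reveals a new level. In the second case we refine the grid and restart.

**Theorem 3.5.** *There are deterministic attacks whose numbers of queries $Q^f$ satisfy, respectively:*

1. $Q^f\le276\,b^3\,Q^f_{opt}$ *for every $f$;*
2. $Q^f\le276\,(n+1)(\log N)^3\,Q^f_{opt}$ *for every nonconstant $f$.*

Interleaving the two attacks achieves the smaller bound within a factor of two. Recall that $\log N\le m\log(1+n/m)$. Since $Q^f_{opt}$ is at most the number of leaves, we obtain the following.

**Corollary 3.6.** *A nonconstant tree with $L$ leaves can be extracted with $O(L\min\{b^3,\ n\log^3N\})$ queries.*

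The adversarial trees of Khouna et al. have $n+1$ leaves and force TRA to make $2N-1$ queries. Corollary 3.6 extracts them with $O(n^2\log^3N)$ queries. For evenly distributed levels and growing $n$, the second bound of Theorem 3.5 improves on TRA for every $m\ge3$. A direct argument handles $m=2$.

**Proposition 3.7.** *For $m=2$ there is a deterministic $O(\log(n+2))$-competitive attack, at any precision.*

The proofs are given in Appendix A.

**Anytime Behavior.** Every label that Algorithm 1 assigns is certified by a test and is never revised. If the attack is interrupted, it is exact on the set covered so far.

## 4 Lower Bounds

The lower bound of Khouna et al. concerns divide-and-conquer attacks only. The next two apply to all attacks and use only two classes.

**Proposition 4.1.** *Let $m\ge12$ and $q_i\ge2$ for all $i$. No randomized attack has ratio below $\lfloor m/3\rfloor/9$. This holds even if the oracle returns globally nearest counterfactuals in an $\ell_p$ distance, $1\le p<\infty$.*

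At fixed precision, the best possible ratio therefore lies between $\Omega(m)$ and $O(m^3)$. One might hope to drop the factor $n+1$ from Theorem 3.5 and obtain a ratio polynomial in $m$ and $\log n$ at any precision. This is impossible.

**Proposition 4.2.** *For infinitely many $\nu$, there is an input space with $b\le\nu$ and $m=O(\log^2\nu)$ on which every randomized attack has ratio at least $\nu^{1/500}$. The hard targets have $n\le\nu$ split levels.*

Hence the optimal worst-case ratio is $b^{\Theta(1)}$ as a function of $b$, and $n^{\Theta(1)}$ as a function of $n$.

## 5 Related Works

Tramèr et al. (2016) extract trees from an interface that identifies leaves. Aïvodji et al. (2020) and Wang et al. (2022) fit surrogates to counterfactuals, without certifying equivalence. Our problem, oracle and performance measure come from Khouna et al. (2025). Otto et al. (2026) study the extraction of linear models from counterfactuals, and Mansouri et al. (2025) develop general models of learning from contrastive examples.

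In exact learning, trees can be identified in polynomial time from membership and equivalence queries (Bshouty, 1995; Beimel and Kushilevitz, 1998). Refining a grid as thresholds are discovered is also familiar from that literature (Bshouty et al., 1998). Equivalence queries are not available in our setting, however. On Boolean inputs, a test amounts to a membership query and a *subcube identity query*. Chistikov and Voronenko (2010) introduced the latter for read-once functions and showed that these queries cannot, in general, simulate an equivalence query with polynomial overhead. Proposition 3.4 shows that they nevertheless identify every Boolean function with $O(m^3(\mathrm{DNF}(f)+\mathrm{CNF}(f)))$ queries, where DNF and CNF count terms and clauses. Kontonis et al. (2024) consider region queries tailored to a hypothesis class. Black et al. (2026) consider label queries when each class is a single box.

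Our weight update and its analysis are those of fractional online set cover (Alon et al., 2009; Buchbinder and Naor, 2009), which is related to Winnow (Littlestone, 1988). The new step is the reduction through monochromatic prefixes. Our rounding analysis is a compression argument in the spirit of Littlestone and Warmuth (1986), and we fix the randomness by a union bound, as in Adleman (1978). The tournament structure in Proposition 4.2 is borrowed from the sink function of Chattopadhyay et al. (2019).

## 6 Conclusions and Discussion

The exponential competitive ratio of TRA is a limitation of divide and conquer. With the same interface, an attacker comes within a polynomial factor of an omniscient one, and a polynomial factor is unavoidable.

Two questions remain open. First, our upper and lower bounds have different exponents. Second, our guarantees concern queries only. The randomized attacks take time polynomial in $|\mathcal X|$ or $N$, and fixing their randomness requires an exhaustive search. We have run no experiments and do not claim a practical gain over TRA. It would be valuable to obtain a polynomial ratio in time polynomial in the size of the tree.

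## References

- L. Adleman. Two theorems on random polynomial time. FOCS, 1978.
- U. Aïvodji, A. Bolot, S. Gambs. Model extraction from counterfactual explanations. arXiv:2009.01884, 2020.
- N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, J. Naor. The online set cover problem. *SIAM J. Comput.* 39(2), 2009.
- A. Beimel, E. Kushilevitz. Learning boxes in high dimension. *Algorithmica* 22, 1998.
- H. Black, A. Mazumdar, B. Saha, G. So. Query complexity of learning axis-aligned partitions. arXiv:2610.35495, 2026.
- N. Bshouty. Exact learning Boolean functions via the monotone theory. *Inform. Comput.* 123, 1995.
- N. Bshouty, P. Goldberg, S. Goldman, H. D. Mathias. Exact learning of discretized geometric concepts. *SIAM J. Comput.* 28(2), 1998.
- N. Buchbinder, J. Naor. Online primal-dual algorithms for covering and packing. *Math. Oper. Res.* 34(2), 2009.
- A. Chattopadhyay, N. Mande, S. Sherif. The log-approximate-rank conjecture is false. STOC, 2019.
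- D. Chistikov, A. Voronenko. Learning read-once functions using subcube identity queries. arXiv:1007.1073, 2010.
- A. Khouna, J. Ferry, T. Vidal. From counterfactuals to trees: Competitive analysis of model extraction attacks. arXiv:2502.05325, 2025.
- V. Kontonis, M. Ma, C. Tzamos. Active learning with simple questions. arXiv:2405.07937, 2024.
- N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning* 2(4), 1988.
- N. Littlestone, M. Warmuth. Relating data compression and learnability. Manuscript, 1986.
- F. Mansouri, H. Simon, A. Singla, Y. Chen, S. Zilles. Formal models of active learning from contrastive examples. arXiv:2506.15893, 2025.
- D. Otto, J. Kurtz, D. den Hertog, I. Birbil. Linear model extraction via factual and counterfactual queries. arXiv:2602.09748, 2026.
- F. Tramèr, F. Zhang, A. Juels, M. Reiter, T. Ristenpart. Stealing machine learning models via prediction APIs. USENIX Security, 2016.
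- T. Vidal, J. Ferry. Trustworthy machine learning through the lens of combinatorial optimization: Survey and research perspectives. arXiv:2607.07762, 2026.
- Y. Wang, H. Qian, C. Miao. DualCF: Efficient model extraction attack from counterfactual explanations. FAccT, 2022.

## Appendix A: Proofs

### Proof of Lemma 3.3

The *support* of an answer is the set of points whose labels it asserts. For $\bot$, this is $\{x\}\cup E$. Otherwise it consists of $x$, $x'$, and the neighbors of $x'$ in Definition 3.1, which form a star if there are any. So a support is a union of at most three monochromatic regions, and also of at most $m+2$ monochromatic boxes.

An answer stays valid for every function that agrees with $f$ on its support. In a list that is valid only for $f$, the supports must therefore cover $\mathcal X$, since an uncovered point could be relabeled. This gives the upper bounds on $\kappa$ and $\chi$. Finally, testing the boxes of a monochromatic cover determines $f$, so $Q^f_{opt}\le\chi(f)$. ∎

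### Proof of Proposition 3.4

When SCA reaches step (b) at $z$, it knows all labels up to $z$, so it can compute $\mathcal A_z$. Every trigger belongs to the segment it draws. The output is therefore correct for all random choices.

A box is determined by two corners, and a star by the two points $c$ and $c+\sum_{i\in I}\varepsilon_ie_i$. Hence $M:=|\mathcal R|\le2D^2\le D^4$.

Fix $f$, let $k=\kappa(f)$, and let $T$ be the number of triggers. Weights are updated at every point, whether or not it is a trigger. Consequently **the weights and the distributions $p_z$ do not depend on the random draws**.

**1. Total weight.** Weights never decrease and never exceed 1. Let $\bar w_R$ be the final weights, and let $W=\sum_R\bar w_R$.

Let $R_1,\dots,R_k$ be a monochromatic cover. Since $S_{R_j}=R_j$, every $\mathcal A_z$ contains some $R_j$. An update with $\gamma<1$ thus raises $\sum_j\ln w_{R_j}$ by at least $\ln(1/\gamma)$. It raises the total weight by $1-\gamma\le\ln(1/\gamma)$. The sum of logarithms starts at $-k\ln M$ and is never positive. Therefore
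$$W\le1+k\ln M\le4kb.\tag{1}$$
After step (b), the family $\mathcal A_z$ has weight at least 1, so
$$p_z(R)\le\bar w_R\quad\text{for all }z\text{ and }R.\tag{2}$$

**2. Number of triggers.** We claim that, for every $\lambda\ge0$,
$$\Pr[\,T\ge2W(b+1)+\lambda\,]\le2^{-\lambda}.\tag{3}$$

For $J\subseteq\mathcal X$, let $H_J(z)$ be the set of $R\in\mathcal A_z$ such that $S_R$ contains a point of $J$ strictly after $z$. Call $z$ *$J$-heavy* if $p_z(H_J(z))\ge1/2$. This property depends only on the points of $J$ after $z$.

Put $t=2Wb+\lambda$. For a fixed $J$, let $\mathcal B_J$ be the event that at least $t$ triggers are $J$-heavy and that the draw at every $J$-heavy trigger $z$ falls outside $H_J(z)$. Given the past, each such draw falls outside with probability at most $1/2$. Hence $\Pr[\mathcal B_J]\le2^{-t}$.

Now take any execution. Start from $J=\emptyset$ and examine the triggers from last to first, adding a trigger to $J$ exactly when it is not $J$-heavy. The resulting set has three properties.

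- Every trigger outside $J$ is $J$-heavy, and no point of $J$ is.
- The draw at each trigger $z$ falls outside $H_J(z)$. Otherwise a later trigger would already have been covered.
- $1\le|J|\le2W$. The last trigger belongs to $J$. For $z\in J$, the family $\mathcal A_z\setminus H_J(z)$ consists of the regions $R$ for which $z$ is the last point of $J\cap S_R$. These families are pairwise disjoint, and each has final weight above $1/2$ by (2).

So $T\ge2W+t$ implies $\mathcal B_J$ for some nonempty $J$ of size at most $2W$. There are at most $D^{2W}=2^{2Wb}$ such sets, and a union bound gives (3).

**3. Fixing the randomness.** Generate the $j$-th draw by inverse transform sampling from $\omega_j$, where $\omega$ is uniform in $[0,1)^D$. SCA compares labels only for equality, and it ignores which counterfactual is returned. Thus $T$ depends only on $\omega$ and on the partition of $\mathcal X$ into classes.

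A partition with $\kappa=k$ is described by $k$ regions and a class index in $\{1,\dots,k\}$ for each. Since $k\le D$, there are at most $(Mk)^k\le2^{5kb}$ such partitions. Apply (3) to each of them with $\lambda=k(5b+2)$. The failure probabilities sum to at most $\sum_{k\ge1}4^{-k}=1/3$. By (1) and $b\ge1$, a single $\omega$ therefore gives
$$T\le8kb(b+1)+k(5b+2)\le23kb^2$$
for all targets simultaneously. Only finitely many rational breakpoints affect the draws, so such an $\omega$ can be found by a finite search that makes no queries.

Each trigger costs at most $2b+2\le4b$ queries, for a total of at most $92kb^3$. ∎

### Proof of Theorem 3.5

Part 1 follows from Proposition 3.4 and Lemma 3.3.

For part 2, maintain a grid $G=\prod_iG_i$, where $G_i$ consists of $0$ and the split levels discovered on feature $i$. The *cell* of $g\in G$ is the set of points of $\mathcal X$ that round down to $g$ in every coordinate. For a box $A$ of $G$, the union $\widehat A$ of its cells is a box of $\mathcal X$ with the same least corner $x$.

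Run the deterministic SCA on $f|_G$. If $|G|=1$, the run consists of testing the only point. To simulate a test of $A$, query $(x,\widehat A)$. There are three cases.

- **The answer is $\bot$.** Then $f$ is constant on $\widehat A$, hence on $A$.
- **The answer is some $x'\in G$.** Then $x'\in A$, so $A$ is not monochromatic.
- **The answer is some $x'\notin G$.** Choose $i$ with $x'_i\notin G_i$. Then $x'_i>x_i$, and local optimality gives $f(x'-e_i)=f(x)\ne f(x')$. Thus $(i,x'_i)$ is a split level of every representation of $f$. Add it to $G_i$ and restart.

There are at most $n+1$ runs, and $|G|\le N$ throughout. In the last run, each point of $G$ lies in a box $A$ for which $\widehat A$ received the answer $\bot$. So $f$ is constant on every cell, and extending $f|_G$ to the cells recovers $f$.

Each run, complete or not, follows a correct execution of SCA on $f|_G$. It costs at most $92(\log N)^3\kappa(f|_G)$ queries.

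It remains to check that $\kappa(f|_G)\le\kappa(f)$. A box of $\mathcal X$ meets $G$ in a box of $G$ or not at all. If a star has at least two points in $G$, then its center lies in $G$, because each coordinate of the center is shared with one of those two points. Its intersection with $G$ is then a star of $G$. Any other star meets $G$ in at most one point. Hence a cover restricts to a cover, and Lemma 3.3 completes the proof. ∎

### Proof of Proposition 3.7

**1. Extending a box.** Let $B$ be a monochromatic box on which feature $i$ takes a single value $a_0$. Let $B(a)$ be its extension to the values $a_0,\dots,a-1$. We find the largest monochromatic extension as follows.

If $B(q_i)$ is monochromatic, return it. Otherwise, binary search among $q_i$ and the known levels above $a_0$ for the least $a$ such that $B(a)$ is not monochromatic. Then repeatedly query $B(a)$ at its least corner and set $a\leftarrow x'_i$, until the answer is $\bot$. At that point $B(a)$ is monochromatic and $B(a+1)$ is not.

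Each $x'_i$ is a split level, by local optimality. All of them except possibly the last are new, by the minimality of the initial $a$. The cost is $O(\log(n+2))$ plus the number of new levels.

Each discovered level separates two adjacent points with different labels, so it is a lower side of some box in every monochromatic cover. At most $2\chi(f)$ levels are therefore ever discovered.

**2. The attack.** A *row* fixes the first feature, and a *run* is a maximal monochromatic interval of a row. Take the first uncovered point and query its label. Find its run: the left part is already known, and the right part takes one extension. Extend this run maximally over the following rows and mark the resulting box as covered. Repeat until all points are covered.

**3. Number of iterations.** Call a run *new* unless the previous row has the same run with the same label. A run that is not new is already covered when its row is reached, because the boxes covering its predecessor extend into it. So the iterations treat distinct new runs.

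Fix an optimal box cover, and let $I$ be a new run in row $t$. Suppose that $I$ meets no cover box starting in row $t$. Then the interval $I$ has the same label in row $t-1$. As $I$ is new, a position just outside $I$ has that label in row $t-1$ and a different label in row $t$. A cover box must start there, in a run adjacent to $I$.

Each cover box thus accounts for at most three new runs. The total cost is $O(\chi(f)\log(n+2))$, and $\chi(f)\le4Q^f_{opt}$ by Lemma 3.3. ∎

### Proof of Proposition 4.1

We describe the targets on $\{0,1\}^m$. On larger domains, replace each $x_i$ by the indicator of $x_i\ge1$; the argument is unchanged.

Let $r=\lfloor m/3\rfloor\ge4$ and $K=2^{m-2r}\ge r^2$. Write $x=(u,v,c)$, where $u,v\in\{0,1\}^r$ and $c$ takes $K$ values. Let $|\cdot|$ denote Hamming weight. For independent fair bits $\xi_{ijc}$, define
$$f(u,v,c)=\begin{cases}0&\text{if }|u|\ne1,\\1&\text{if }|u|=1\text{ and }|v|\ne1,\\ \xi_{ijc}&\text{if }u=e_i\text{ and }v=e_j.\end{cases}$$

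**1. Offline cost.** The set $\{|u|\ne1\}$ is a union of $1+\binom r2$ boxes. The first two cases are therefore covered by $(r+1)(1+\binom r2)\le r^3$ monochromatic boxes, none of which restricts $c$.

For each $c$ and $i$, the box that fixes $c$, fixes $u=e_i$, and requires $v_j=0$ whenever $\xi_{ijc}=0$ has label 1. For each $c$ and $j$, the box that fixes $c$, fixes $v=e_j$, and requires $u_i=0$ whenever $\xi_{ijc}=1$ has label 0. These boxes cover the third case. Hence $Q^f_{opt}\le r^3+2rK\le3rK$.

**2. Online cost.** Let the oracle read $f(x)$ and then scan $E$ by increasing distance from $x$, breaking ties by a fixed rule. It stops at the first point with a different label. This answer is globally optimal, hence locally optimal.

During a scan, each bit $\xi_{ijc}$ read for the first time stops the scan with probability $1/2$. Given the past, a query thus reads at most three new bits in expectation: one at $x$ and two in the scan. The attack cannot stop while a bit is unread, since flipping that bit would leave the execution unchanged.

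The expected number of queries is therefore at least $r^2K/3$. For some fixed $\xi$, the ratio is at least $r/9$. ∎

### Proof of Proposition 4.2

We build a long sequence of nested cells. Locating each cell is expensive, whereas an offline cover can reuse most of its boxes across the sequence.

**1. Construction.** Take $r+1$ *players*, with $r$ large. Each pair $j<j'$ shares a *block* of four features, arranged in a $2\times2$ array. In this block, player $j$ has sign $+$ and its two *lines* are the rows. Player $j'$ has sign $-$ and its two lines are the columns. Thus $m=2r(r+1)$.

Let $h=256^r$. Each feature ranges over $\{-,0,+\}^h$, ordered lexicographically. For an input $x$, let $x^t\in\{-,0,+\}^m$ be the vector of its $t$-th digits.

An *address* is a vector in $\{-,0,+\}^m$ that, in every block, selects one of the four lines, carries the sign of the line's owner on it, and is 0 on the other two features. It is *balanced* if each player's first line is selected in at most $\beta=r/4+r^{2/3}$ of that player's $r$ blocks. By Hoeffding's inequality, the fraction of unbalanced addresses is at most $(r+1)e^{-2r^{1/3}}\le1/2$.

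Draw $z^1,\dots,z^h$ independently and uniformly among the balanced addresses. They are the digits of a hidden point $z$. Define the *cells* and the *obstacles*
$$C_t=\{x:x^\tau=z^\tau\text{ for all }\tau<t\},$$
$$O_{t,j}=\{x\in C_t:x^t\text{ carries the sign of }j\text{ on all four features of each block of }j\}.$$
All of these are boxes. An address has zeros in every block, so $O_{t,j}$ is disjoint from $C_{t+1}$.

Let $f_t$ equal 0 on the obstacles of stages $1,\dots,t$ and 1 elsewhere. The target is $f=f_h$. The function $f_t$ depends only on $z^1,\dots,z^{t-1}$. It equals 1 on $C_{t+1}$, and it agrees with all later $f_{t'}$ outside $C_{t+1}$.

Each stage adds at most two levels per feature. Hence $n$ and $b$ are at most $\nu:=2mh$, and $m=O(\log^2\nu)$.

**2. A monochromatic box rarely meets the next cell.** Fix $z^1,\dots,z^{t-1}$ and a box $E$ on which $f_t$ is constant. We claim that
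$$\Pr_{z^t}[E\cap C_{t+1}\ne\emptyset]\le\eta:=2(3/4)^{r+1}.\tag{4}$$

We may assume that $E$ has label 1 and meets $C_t$. The $t$-th digits of the points of $E\cap C_t$ form a product set. Since $E$ avoids $O_{t,j}$, this set excludes the sign of $j$ on some feature in a block of $j$. That forbids one line of $j$ from being selected.

Choose one forbidden line for each player. A block with one such line retains $3/4$ of its choices, and a block with two retains $1/2\le(3/4)^2$. At most a fraction $(3/4)^{r+1}$ of all addresses survives. Conditioning on balance at most doubles this fraction, which proves (4).

**3. Online cost.** Fix an order on the possible answers. For each query, let $\alpha_1$ be the first valid answer for $f_1$. Let $\alpha_{t+1}$ equal $\alpha_t$ if that answer is valid for $f_{t+1}$, and otherwise let it be the first valid answer for $f_{t+1}$. The oracle returns $\alpha_h$.

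For $t<h$, let $\tau_t$ be the index of the first query for which the support of $\alpha_t$ meets $C_{t+1}$. On all earlier queries, $\alpha_t=\dots=\alpha_h$. Such a query exists, since otherwise the whole execution would also be valid for $f_t\ne f$. With $\tau_0=1$, the number $Q$ of queries therefore satisfies
$$\tau_0\le\tau_1\le\dots\le\tau_{h-1}\le Q.$$

Condition on the attack's random choices and on $z^1,\dots,z^{t-1}$. This fixes $\tau_{t-1}$. It also fixes the sequence of queries that the attack would make against $\alpha_t$, and the real execution follows that sequence up to and including query $\tau_t$.

Each support is a union of at most $m+2$ boxes that are monochromatic for $f_t$. With $\ell=\lfloor1/(2(m+2)\eta)\rfloor$, inequality (4) gives
$$\Pr[\tau_t-\tau_{t-1}<\ell]\le\ell(m+2)\eta\le1/2.$$
Summing over $t$,
$$\mathbb E[Q]\ge(h-1)\ell/2=h\,(4/3)^{r-o(r)}.\tag{5}$$

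**4. A partition around the hidden point.** Define $\sigma(x)\in\{-,+\}^m$ by $\sigma(x)_i=+$ if and only if $x_i>z_i$. Under a sign vector, a player *wins* a block if one of its lines carries its sign on both features. Every row meets every column, so a block has at most one winner. Consequently, at most one player wins all of its blocks.

The sign patterns in which a player wins a given block split into three subcubes:

- (a) Its first line carries its sign.
- (b) Its second line carries its sign, and the first feature of its first line does not.
- (c) Its second line and the first feature of its first line carry its sign, and the remaining feature does not.

Taking products partitions the vectors under which $j$ wins all its blocks into $3^r$ subcubes. We say that these *belong to $j$*.

The remaining vectors can be partitioned into at most $16^{2r}=h$ subcubes. Indeed, reading the block shared by two players eliminates one of them as a possible overall winner. After $r$ blocks one candidate remains, and at most $r$ further blocks decide whether it wins everywhere. Each block has 16 patterns.

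Call the nonempty preimages under $\sigma$ of all these subcubes *cones*. The cones are boxes and partition $\mathcal X$. There are at most $h+(r+1)3^r\le2h$ of them.

**5. Offline cost.** Let $x\in O_{t,j}$. In each block of $j$, the vector $\sigma(x)$ carries the sign of $j$ on every feature where $z^t$ does not carry that sign. If $z^t$ selects the first line of $j$, then $j$ wins the block through its second line. Otherwise $j$ wins it in case (a). By balance, $O_{t,j}$ meets at most $3^\beta$ cones, all belonging to $j$. In particular, a cone meets at most one obstacle per stage.

Suppose that a cone meets obstacles at stages $t_1<\dots<t_d$. Cutting it along the nested boxes $C_{t_1}\supset\dots\supset C_{t_d}$ gives $d+1$ parts, each meeting at most one obstacle. The difference of two boxes is a union of at most $2m$ boxes. Each part is thus a union of at most $2m$ boxes, and each of those is a union of at most $2m+1$ monochromatic boxes. The cone is covered by at most $6m^2(d+1)$ monochromatic boxes. Summing over cones, for every $z$,
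$$Q^f_{opt}\le\chi(f)\le6m^2\big(2h+h(r+1)3^\beta\big)=h\,3^{r/4+o(r)}.\tag{6}$$

**6. Conclusion.** By (5) and (6), some fixed $z$ forces a ratio of at least $(256/243)^{r/4-o(r)}$. Moreover $\nu=256^{r+o(r)}$, and
$$\frac{\ln(256/243)}{4\ln256}>0.0023>\frac1{500}.$$
The ratio therefore exceeds $\nu^{1/500}$ for all large $r$. ∎

## Appendix B: Details of the PREFIX Procedure

Let $y$ be the label of the first point of $R$. A star has at most $b$ points, since each of them uses a distinct feature with at least two values. We test these points one at a time.

For a box $R$ we use bisection. Say that a set *passes* if all its points have label $y$. An empty set passes without a query.

> **Algorithm 2: PREFIX$(R,y)$**
>
> 1. Set $A\leftarrow\mathcal X$.
> 2. While $|A|>1$:
>    - (a) Halve $A$ along its first nonconstant feature, into a lower half $A^-$ and an upper half $A^+$.
>    - (b) Test $R\cap A^-$. If it passes, set $A\leftarrow A^+$. Otherwise set $A\leftarrow A^-$.
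> 3. Test $R\cap A$. Return the union of all sets that passed.

Throughout, $A$ is both a box and an interval of the lexicographic order, and the sets that passed contain exactly the points of $R$ before $A$. If $R$ has a point with a label other than $y$, the first such point stays in $A$. If it has none, every test passes and $A$ ends at the last point of $\mathcal X$. In both cases the output is $S_R$. The number of tests is at most $1+\sum_i\lceil\log q_i\rceil\le2b+1$.

## Appendix C: Real Features and Globally Optimal Counterfactuals

**Real-valued features.** Part 2 of Theorem 3.5 also holds for trees on $[0,1)^m$ with splits $x_i<a$. Here we use the definition of Khouna et al.: a counterfactual is locally optimal if no sufficiently small perturbation of it is a closer counterfactual. We take an $\ell_p$ distance with $p<\infty$. Two steps of the proof need checking.

First, suppose that $x'_i>x_i$ and that $x'_i$ is not a split level. Lowering it slightly keeps the label and reduces the distance, contradicting local optimality. So every restart still discovers a level.

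Second, consider a list of answers that is valid for $f$ and for no other tree function. The boxes answered by $\bot$ have a dense union. Otherwise we could relabel a small box whose closure avoids them and all points in the list. Enlarge each of these boxes to the union of the cells of the full split grid that it meets. This gives a monochromatic box cover, so $\kappa(f|_G)\le\chi(f)\le Q^f_{opt}$.

**Globally optimal counterfactuals.** A guarantee of global optimality also helps the offline attacker, since one answer then certifies a whole ball. Let $\mathcal X$ be finite and $d(x,x')=\sum_i|\phi_i(x_i)-\phi_i(x'_i)|$, with each $\phi_i$ strictly increasing. Part 1 of Theorem 3.5 remains true when validity, and hence $Q^f_{opt}$, is defined by global optimality for $d$.

To see this, let $\mathcal R$ consist of the nonempty sets $E\cap\{z:d(x,z)\le d(x,x'')\}$, where $E$ is a box and $x,x''\in\mathcal X$. This family contains all boxes and has at most $D^4$ members. The support of an answer $x'$ consists of $x$, $x'$, and the points of $E$ strictly closer to $x$ than $x'$ is. Hence $\kappa(f)\le3Q^f_{opt}$ as before.

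It remains to test $R\cap A$ with one query, for a box $A$ meeting $R$. Let $\tilde x$ be the coordinatewise projection of $x$ onto $E\cap A$. Every $z\in E\cap A$ satisfies
$$d(x,z)=d(x,\tilde x)+d(\tilde x,z),$$
so $\tilde x\in R\cap A$. Therefore $R\cap A$ passes if and only if the query $(\tilde x,E\cap A)$ returns the label $y$ together with either $\bot$ or a point outside $R$. Algorithm 2 and the proof of Proposition 3.4 now apply unchanged.
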